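# Knowing When to Stop in PAC Rank Elicitation: Approximating the Worst-Case Discordance of Copeland Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stopping problem in PAC rank elicitation with Copeland's procedure. Given the pairwise preferences among $K$ options that have been decided so far, how many discordant pairs can a ranking still have? The RANKEL algorithm of Busa-Fekete, Szörényi and Hüllermeier bounds this number by counting overlapping score intervals. We determine the worst-case accuracy of that count up to constant factors. In particular, it is an $O(\sqrt K)$-approximation of the smallest error that can be guaranteed, and this ratio is attained. We then show that approximation within $K^{1/2-\eta}$ is NP-hard for every $\eta>0$, although a ranking within a factor two of the best is easy to find.

The barrier carries over to sampling. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every efficient PAC algorithm, even with its tolerance enlarged by a factor $K^{1/2-\eta}$, needs $\Omega(\epsilon^{-2})$ comparisons on some instances where $O(K^2\log K)$ suffice. This holds at constant confidence, for tolerances $K^\beta$ with $0<\beta\le1$, and for margins $\epsilon=K^{-c}$ with any fixed integer $c\ge 2$. We also find the threshold exponent for $1<\beta<2$.

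## Introduction

A learner that ranks options from noisy pairwise comparisons has two decisions to make: what to compare next, and when to stop. Consider, for example, a league in which some pairs of teams are almost evenly matched. Settling those pairs takes very many games, and the learner would like to notice when they can no longer change the table by much.

Busa-Fekete, Szörényi and Hüllermeier (2014) formalized this task as *PAC rank elicitation*. Their algorithm RANKEL keeps an interval of possible Copeland scores for each option and stops when few intervals overlap. They relate this statistic to the true remaining uncertainty when error is measured by the maximum rank difference (MRD). For the number of discordant pairs (NDP), their Remark 7 leaves open whether the largest possible distance can be approximated efficiently.

In this paper, we answer that question for a given set of undecided pairs. (Their remark is phrased in terms of the *number* of undecided pairs. We use the set itself, which the learner knows, and do not treat the variant in which only its size is given.) Our results are as follows.

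1. Sorting by interval midpoints minimizes the worst-case NDP up to a factor two.
2. If the best guarantee is of order $\rho$, the overlap count can be as large as $\rho\sqrt K$ for $\rho\le K$, and $\min\{K\sqrt{\rho\log(2\rho/K)},K^2\}$ for $\rho\ge K$. Up to constants, it is never larger.
3. For $0<\beta<2$, put $f(\beta)=\min\{\beta+\frac12,\,1+\frac\beta2\}$. Distinguishing a best guarantee below $K^\beta$ from one of at least $K^\gamma$ takes polynomial time if $\gamma>f(\beta)$, and is NP-hard if $\beta\le\gamma<f(\beta)$.
4. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the same exponent is the threshold for sampling. It marks the tolerance at which an efficient algorithm can come within a fixed polynomial factor of the samples needed at tolerance $K^\beta$, on all instances without draws.

Thus RANKEL's stopping statistic can be polynomially too pessimistic, yet no efficient replacement has a better exponent unless $\mathrm P=\mathrm{NP}$. After fixing terminology, we describe an algorithm with an exchangeable stopping rule, compare stopping rules, and analyze sample complexity. Full proofs are in the supplementary material.

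## Related work

Lower bounds for ranking and winner identification from adaptive comparisons are usually information-theoretic. Heckel et al. (2018) treat approximate ranking by Borda scores, and Bengs, Haddenhorst and Hüllermeier (2024) treat Copeland winners. Our sampling lower bound uses the standard change-of-measure argument (Mannor and Tsitsiklis 2004), combined with a hardness reduction.

Conitzer and Sandholm (2002) and Walsh (2008) study the complexity of deciding when vote elicitation may end. Lu and Boutilier (2011) guide elicitation by minimax regret. These works concern winners. In a partial tournament, possible and necessary Copeland winners can be found in polynomial time (Aziz et al. 2015), whereas deciding whether a team can still reach a given place is NP-complete (McCormick 1999).

The work closest to our reduction is that of Imber and Kimelfeld (2021), who prove that the extremal ranks of a candidate under incomplete votes are NP-hard to compute. Their proof of Theorem 3 uses a device that we also use: if each edge of a graph selects an endpoint, the vertices selected by all their edges are independent. We are not aware of an earlier approximation guarantee or polynomial inapproximability bound for the discordance of an entire Copeland ranking.

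Lemma 1 resembles the midpoint rule for interval minimax regret (Kasperski and Zieliński 2006). The charging step in Lemma 5 is in the spirit of Diaconis and Graham (1977).

## Problem setting and terminology

### PAC rank elicitation setup

We identify the options with $[K]$. Comparing $i$ with $j$ gives an independent outcome in $\{0,\frac12,1\}$ with mean $y_{i,j}=1-y_{j,i}$. The instance $\mathbf Y=(y_{i,j})$ is *draw-free* if the outcome $\frac12$ never occurs.

A ranking $\tau$ is a permutation, with $\tau_i<\tau_j$ meaning that $i$ is placed above $j$. Its NDP distance to a strict order $\prec$ is
$$d_{\mathcal K}(\tau,\prec)=\#\{(i,j):\tau_i<\tau_j,\ i\prec j\}.$$
Its MRD distance $d_{\mathcal M}(\tau,\prec)$ is the least value of $\max_i|\tau_i-\pi_i|$ over linear extensions $\pi$ of $\prec$.

The target is the $\epsilon$-insensitive Copeland order $\prec^{\mathrm{CO}_\epsilon}$, recalled below. An algorithm is *$(\rho,\delta)$-PAC* if, on every instance, it returns $\tau$ with $d_{\mathcal K}(\tau,\prec^{\mathrm{CO}_\epsilon})<\rho$ with probability at least $1-\delta$. It is *efficient* if its running time is at all times polynomial in $K$, $1/\epsilon$, $1/\delta$ and the number of comparisons made. Throughout, $0<\epsilon\le\frac18$ and $0<\delta\le\frac1{10}$.

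### Partial tournaments

A *partial tournament* $P$ assigns a winner to some pairs and leaves the others *undecided*. We write $P\subseteq P'$ if $P'$ retains all decisions of $P$. A *completion* $T\supseteq P$ decides every pair. It has scores $s_i(T)$, the numbers of wins, and the order $i\prec_Tj\iff s_i(T)<s_j(T)$.

If $i$ has $a_i$ wins and $u_i$ undecided pairs in $P$, its score lies in $[a_i,b_i]$, where $b_i=a_i+u_i$. The midpoint of this interval is $m_i$. Let $P_\theta(\mathbf Y)$ be the partial tournament in which $i$ beats $j$ iff $y_{i,j}>\frac12+\theta$. Then $i\prec^{\mathrm{CO}_\epsilon}j$ means that $b_i<a_j$ in $P_\epsilon(\mathbf Y)$.

A pair is *reversed* between two completions if they order it strictly and oppositely. We consider three quantities:

- the **worst-case error** $R(\tau,P)=\max_T d_{\mathcal K}(\tau,\prec_T)$, where $T$ ranges over completions;
- the **diameter** $D(P)$, the largest number of pairs reversed between two completions;
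- the **overlap count** $I(P)$, the number of unordered pairs with $a_i<b_j$ and $a_j<b_i$.

The last is RANKEL's statistic. Clearly, $P\subseteq P'$ implies $D(P')\le D(P)$.

The *mirror image* $T^-$ of a completion $T$ decides every undecided pair the other way, so $s_i(T^-)=2m_i-s_i(T)$. Every reversed pair overlaps. Conversely, an overlapping pair $\{i,j\}$ is reversed between $T$ and $T^-$ whenever $i$ wins all its undecided pairs in $T$ and $j$ loses all of its own. The question is how many overlapping pairs can be reversed at once.

## An algorithm with an exchangeable stopping rule

Let $\mu=\mu(P)$ sort the options by decreasing midpoint, with ties broken arbitrarily.

**Lemma 1.** *For every ranking $\tau$, we have $R(\mu,P)\le D(P)\le 2R(\tau,P)$. Moreover, $D(P)\le I(P)$.*

So $\mu$ is optimal up to a factor two, and $D$ equals the best possible guarantee up to the same factor. Algorithm 1 can stop according to either statistic, $S=D$ or $S=I$. With $S=I$ it is efficient.

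> **Algorithm 1** (statistic $S$, tolerance $\rho$, $\delta$, $\epsilon$)
>
> For $h=1,2,\dots$, with $\theta_h=2^{-h}$:
> 1. Compare every pair $4^h\lceil\log_2(Kh/\delta)\rceil$ times afresh, obtaining means $\bar y_{i,j}$.
> 2. If $\theta_h\le\epsilon$, decide every pair by its empirical majority, breaking ties arbitrarily, and return a ranking by the resulting scores.
> 3. Let $\hat P=P_{\theta_h}(\bar{\mathbf Y})$. If $S(\hat P)<\rho$, return $\mu(\hat P)$.

**Corollary 2.** *Algorithm 1 is $(\rho,\delta)$-PAC for both choices of $S$.*

## Stopping rules

### The case of the overlap count

Fix $P$ and write $D=D(P)$. We say that $i$ *covers* $j\ne i$ if $a_i<m_j<b_i$, and we let $w_i$ be the number of options covered by $i$. A pair is *close* if $u_i+u_j>0$ and $|m_i-m_j|\le(u_i+u_j)/8$.

**Step 1:** Two kinds of random completion give lower bounds on the diameter.

**Lemma 3.** *(a) If $X\subseteq[K]$ contains no undecided pair, then $\sum_{i\in X}w_i\le4D$. (b) There are at most $6D$ close pairs.*

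**Step 2:** We play these bounds against each other. By (a), a large set of options with large $w_i$ must contain many undecided pairs. Their intervals therefore remain long even after all their other pairs are decided. We choose those decisions so that the intervals gather at a few places, and then apply (b).

**Lemma 4.** *For an integer $1\le w\le4D$, let $M_w=\#\{i:w_i\ge w\}$ and $A=4D/w$. Then*
$$M_w\le15\sqrt{KA\log_2(8A)}.$$

**Step 3:** Two intervals may overlap without either option covering the other. Such pairs can be accounted for as well.

**Lemma 5.** $I(P)\le6\sum_iw_i+\sqrt{20KD}$.

**Step 4:** For the converse, we make the diameter track the independence number $\alpha(G)$ of a graph.

**Lemma 6.** *Let $G$ have $n$ vertices and minimum degree at least two. For integers $q\ge1$, $1\le t\le qn^2$ and $K\ge22qn^2$, one can construct, in time polynomial in $K$, a partial tournament on $K$ options with*
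$$qt\,\alpha(G)\le D(P)\le3qt\,\alpha(G)\qquad\text{and}\qquad I(P)\ge qtn.$$

Define the strictly increasing function
$$F_K(x)=\sqrt{Kx\,\min\{x,K\}\,\log_2(2+x/K)}.$$
It satisfies $F_K(x)\le x\sqrt{2K}$.

**Theorem 7.** *There is an absolute constant $C$ such that $I(P)\le C\,F_K(D(P))$ for every partial tournament on $K$ options. Moreover, for all sufficiently large $K$ and all $3\le\rho\le K^2$,*
$$\max\{I(P):D(P)\le\rho\}=\Theta\big(\min\{F_K(\rho),K^2\}\big).$$

*Proof sketch:* For the upper bound, sum Lemma 4 over $w$ and apply Lemma 5. Lemma 6 with a complete graph matches this bound when $\rho=O(K)$. For larger $\rho$, we use cliques of geometrically increasing sizes. □

For example, a constant fraction of all pairs may overlap although $\mu$ has only $O(K^2/\log K)$ discordant pairs in every completion.

**Remark 8.** *RANKEL sorts by lower endpoints instead of midpoints. The worst-case error of that ranking can exceed $R(\mu,P)$ by a factor $\Omega(\sqrt K)$.*

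**Remark 9.** *MRD has no such gap. Let $I_i$ count the options overlapping $i$, and let $r=\min_\tau\max_Td_{\mathcal M}(\tau,\prec_T)$. Then $r\le\max_iI_i\le66r$. This is the counterpart, for a given set of undecided pairs, of Lemma 6 of Busa-Fekete et al.*

### The case of arbitrary polynomial-time rules

Recall that $f(\beta)=\min\{\beta+\frac12,1+\frac\beta2\}$.

**Theorem 10.** *Fix $0<\beta<2$ and $\gamma\ge\beta$. Distinguishing $D(P)<K^\beta$ from $D(P)\ge K^\gamma$ is possible in polynomial time if $\gamma>f(\beta)$, and is NP-hard if $\gamma<f(\beta)$. The same holds with $\min_\tau R(\tau,P)$ in place of $D(P)$.*

**Corollary 11.** *Given $P$ and $\tau$, the largest possible NDP distance $R(\tau,P)$ can be approximated within a factor $O(\sqrt K)$ with $O(K^2)$ operations. For every $\eta>0$, approximating it within $K^{1/2-\eta}$ is NP-hard.*

## Complexity analysis

Theorem 10 concerns algorithms that reason through partial tournaments. We now extend it to all efficient PAC algorithms. For $1\le\rho\le\binom K2$, define the *critical margin*
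$$\Delta(\mathbf Y,\rho)=\min\{\theta\ge\epsilon:D(P_\theta(\mathbf Y))\ge\rho\}.$$
The minimum exists because $P_\theta$ is a right-continuous step function of $\theta$ and $D(P_{1/2})=\binom K2$.

**Theorem 12.** *Let $\Delta=\Delta(\mathbf Y,\rho)$.*

*(a) Run Algorithm 1 either with $S=D$ and tolerance $\rho$, or with $S=I$ and tolerance at least $CF_K(\rho)$. Its expected number of comparisons is*
$$O\Big(\frac{K^2}{\Delta^2}\log\frac{K\log(2/\Delta)}{\delta}\Big).$$

*(b) If $\mathbf Y$ is draw-free, every $(\rho',\delta)$-PAC algorithm with $\rho'\le\rho/2$ makes more than $1/(2400\Delta^2)$ comparisons on $\mathbf Y$ with probability at least $3/5$.*

Hence, on draw-free instances, the efficient version with tolerance $CF_K(2\rho)=O(\rho\sqrt K)$ competes with every $(\rho,\delta)$-PAC algorithm, up to a factor $K^2$ and logarithms. Below the threshold exponent, no fixed polynomial factor is possible.

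**Theorem 13.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $0<\beta<2$, a rational $\gamma\in[\beta,f(\beta))$ and an integer $c\ge2$. Let $\epsilon=K^{-c}$ and $\delta=\frac1{10}$. For every efficient $(\lceil K^\gamma\rceil,\delta)$-PAC algorithm $\mathscr A$, there are infinitely many $K$ and draw-free instances with entries in $\{0,\frac12,1\}$ on which*

- *$\mathscr A$ makes at least $10^{-4}\epsilon^{-2}$ comparisons in expectation, whereas*
- *Algorithm 1 with $S=D$ and the tolerance $\lceil K^\beta\rceil$ makes $O(K^2\log K)$ comparisons in expectation.*

On these instances, the midpoint ranking is accurate with high probability after $O(K^2\log K)$ comparisons. The efficient learner keeps sampling because it cannot recognize this.

## Conclusion and future work

We determined the worst-case accuracy of RANKEL's stopping statistic for discordant pairs. Unless $\mathrm P=\mathrm{NP}$, its exponent is optimal among polynomial-time rules at every tolerance $K^\beta$ with $0<\beta<2$. RANKEL's output ranking, by contrast, can be improved at no cost by using midpoints.

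Several questions remain. The logarithm in $F_K$ is necessary for the overlap count, but another efficient statistic might avoid it. Theorem 12 leaves a factor of about $K^2$ between its two bounds. Finally, our results concern Copeland's procedure and do not cover the sum of expectations.

---

## Supplementary material

### Proof of Lemma 1

Suppose $\mu$ places $i$ above $j$ while $s_i(T)<s_j(T)$. Since $m_i\ge m_j$,
$$s_i(T^-)-s_j(T^-)=2(m_i-m_j)-\big(s_i(T)-s_j(T)\big)>0.$$
So every pair discordant for $\mu$ and $T$ is reversed between $T$ and $T^-$, which gives $R(\mu,P)\le D(P)$.

If a pair is reversed between two completions, any $\tau$ is discordant on it with one of them. This gives $D(P)\le2R(\tau,P)$. Finally, $D(P)\le I(P)$ because reversed pairs overlap. □

### Proof of Corollary 2

Call phase $h$ *accurate* if $|\bar y_{i,j}-y_{i,j}|\le\theta_h$ for all pairs. By Hoeffding's inequality, it is inaccurate with probability at most $\binom K2\cdot2(\delta/(Kh))^2\le\delta^2/h^2$. These probabilities sum to at most $\delta$.

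Suppose the last phase is accurate. If the algorithm stops in line 2, the majority tournament completes $P_\epsilon(\mathbf Y)$, so the error is zero. Otherwise, accuracy gives
$$P_{2\theta_h}(\mathbf Y)\subseteq\hat P\subseteq P_0(\mathbf Y).\tag{1}$$
Any completion $T$ of $P_0(\mathbf Y)$ completes both $\hat P$ and $P_\epsilon(\mathbf Y)$. Hence $\prec^{\mathrm{CO}_\epsilon}$ is contained in $\prec_T$, and Lemma 1 gives
$$d_{\mathcal K}(\mu(\hat P),\prec^{\mathrm{CO}_\epsilon})\le d_{\mathcal K}(\mu(\hat P),\prec_T)\le S(\hat P)<\rho.\qquad\square$$

### Proof of Lemma 3

(a) Give each $i\in X$ an independent fair sign. Let $i$ win all its undecided pairs if its sign is positive, and lose all of them otherwise. This is consistent because $X$ contains no undecided pair. Decide the remaining pairs by independent fair coins, obtaining $T$.

Let $i\in X$ cover $j$, and condition on $i$ being positive. The difference $s_j(T)-m_j$ is a sum of terms $\pm\frac12$, one for each undecided pair at $j$. The term for $\{i,j\}$, if present, is negative. The sum of the other terms is symmetric about zero. Thus $s_j(T)\le m_j$ with probability at least $\frac12$, and in that event
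$$s_i(T)=b_i>m_j\ge s_j(T),\qquad s_i(T^-)=a_i<m_j\le s_j(T^-).$$
The case of a negative sign is symmetric. So $\{i,j\}$ is reversed with probability at least $\frac12$. Each unordered pair is counted at most twice in $\sum_{i\in X}w_i$, and taking expectations proves (a).

(b) Give every option an independent fair sign. An undecided pair with different signs is won by the positive option. The other undecided pairs are decided by fair coins.

For a close pair, put $U=u_i+u_j$ and $Z=(s_i(T)-m_i)-(s_j(T)-m_j)$. The pair is reversed between $T$ and $T^-$ iff $|Z|>|m_i-m_j|$, so $|Z|>U/8$ suffices.

Condition on $i$ being positive and $j$ negative. Then $i$ wins, and $j$ loses, each of its undecided pairs with probability at least $\frac34$. Hence $\mathbb EZ\ge U/4$. Since $Z\le U/2$, we get $\mathbb P(Z>U/8)\ge\frac13$. The opposite signs are symmetric. Every close pair is therefore reversed with probability at least $\frac16$. □

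### Proof of Lemma 4

Let $X=\{i:w_i\ge w\}$ and $M=|X|$. Let $H$ be the graph of undecided pairs inside $X$, with degrees $g_i$. By Lemma 3(a), $\alpha(H)\le A$.

If $M\le4A$, then $M^2\le4AK$ and we are done. So assume $\kappa=M/(4A)>1$. By greedy selection, the options with $g_i<\kappa$ contain an independent set of at least a $1/(\kappa+1)$ fraction of them. Their number is thus at most $(\kappa+1)A\le M/2$. Hence $X'=\{i\in X:g_i\ge\kappa\}$ has at least $M/2$ elements.

*Gathering the intervals.* Sort the $K$ midpoints of $P$, with multiplicity, and call every $w$-th one a *landmark*. There are at most $K/w$ landmarks. For $i\in X'$, the interval $(a_i,b_i)$ contains $w$ consecutive midpoints, and hence a landmark $x_i$.

Form $P'\supseteq P$ by deciding all undecided pairs between $X$ and its complement. If $i\in X'$ wins $e$ of its $u_i-g_i$ such pairs, its interval becomes $[a_i+e,a_i+e+g_i]$. Since $g_i\ge1$, these intervals cover $[a_i,b_i]$ as $e$ varies. Choose $e$ so that the new interval contains $x_i$. The choices for different $i$ involve different pairs, so they are compatible.

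In $P'$, option $i\in X'$ has $g_i$ undecided pairs and a midpoint $m_i'$ with $|m_i'-x_i|\le g_i/2$. Also $D(P')\le D$.

*Forming classes.* Give $i\in X'$ the *scale* $k\ge0$ for which $2^k\kappa\le g_i<2^{k+1}\kappa$. Since $g_i<M=4A\kappa$, there are at most $\log_2(8A)$ scales. At scale $k$, cut $[0,\infty)$ into half-open cells of length $2^k\kappa/4$. Put two options in the same *class* if they have the same scale and their new midpoints lie in the same cell. Any two options of one class are close in $P'$.

Let $N$ be the number of nonempty classes. We bound it in two ways.

- All midpoints lie in $[0,K)$, and $2^k\kappa\le K$ at every occupied scale. So scale $k$ has at most $5K/(2^k\kappa)$ classes, and $N\le10K/\kappa=40KA/M$.
- At scale $k$, every new midpoint is within $2^k\kappa$ of a landmark. So each landmark accounts for at most nine cells, and $N\le9(K/w)\log_2(8A)$.

If $|X'|\le2N$, then $M\le4N$, and the first bound gives $M^2\le160KA$.

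Otherwise, by Cauchy–Schwarz, the number of pairs within classes is at least
$$\frac{|X'|^2}{2N}-\frac{|X'|}2\ge\frac{|X'|^2}{4N}\ge\frac{M^2}{16N}.$$
Lemma 3(b), applied to $P'$, and the second bound give $M^2\le96DN\le216KA\log_2(8A)$. □

### Proof of Lemma 5

Relabel the options so that $m_1\le\dots\le m_K$. Suppose $i<j$ overlap. We claim that every $k$ with $i<k<j$ is covered by $i$ or by $j$.

If $u_i,u_j>0$, then $a_i<m_k<b_j$, and either $m_k<b_i$ or $m_k\ge b_i>a_j$. If $u_i=0$, then $u_j>0$ and $a_j<m_i\le m_k\le m_j<b_j$. The case $u_j=0$ is symmetric. This proves the claim, and hence
$$j-i\le w_i+w_j+1.\tag{2}$$

Charge each overlapping pair with $\max\{w_i,w_j\}\ge1$ to a member $k$ attaining the maximum. By (2), the other member is within $3w_k$ positions of $k$. There are thus at most $6\sum_kw_k$ such pairs.

Let $B$ be the number of remaining overlapping pairs. Each has the form $\{i,i+1\}$ with $w_i=w_{i+1}=0$. Neither member covers the other, so $u_i+u_{i+1}\le4(m_{i+1}-m_i)$. Keeping the more frequent parity of $i$ leaves $B'\ge B/2$ disjoint pairs. By telescoping, the values $u_k$ of their members sum to at most $4K$.

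Join two of these pairs if some undecided pair has one member in each. The resulting graph has $B'$ vertices and degree sum at most $4K$. By Turán's theorem, it has an independent set of size at least $B'^2/(B'+4K)\ge B^2/(20K)$.

For all pairs $\{i,i+1\}$ in that set simultaneously, let $i$ win and $i+1$ lose all their undecided pairs, and complete arbitrarily. All these pairs are reversed in the mirror image. Hence $B^2\le20KD$. □

### Prescribing score intervals

Both of our constructions use the following padding lemma.

**Lemma 14.** *Let $H$ be a graph on $N$ vertices with heights $h_i\in\{0,\dots,N'\}$, and let $K\ge6N+3N'+1$. In time polynomial in $K$, one can construct a partial tournament on $K$ options, including the vertices of $H$, such that:*

- *the undecided pairs are exactly the edges of $H$;*
- *$b_i-h_i$ is the same for all vertices $i$ of $H$;*
- *in every completion, all added options score strictly less than all vertices of $H$.*

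*Proof.* Decide the non-edges of $H$ arbitrarily, and let $b_i^0\in[0,N-1]$ be the resulting upper endpoints. Add a set $V$ of $Q=N+N'$ options, with its internal pairs decided arbitrarily. Let vertex $i$ beat exactly $h_i+N-b_i^0\in[1,Q]$ of them and lose to the others.

Next, add a regular tournament on $2(N+Q)+1$ options. These beat all of $V$ and lose to all vertices of $H$. Options in $V$ now score less than $N+Q$, options in the regular tournament score $N+2Q$, and vertices of $H$ score more than $2(N+Q)$.

There are $6N+3N'+1$ options so far. Append any further options one at a time, each losing to all earlier ones. □

Below, we subtract the common shift, so that $b_i=h_i$. The added options have fixed scores, and we always rank them last in score order. They then contribute no discordant pairs.

### Proof of Lemma 6

Take $q$ disjoint copies of $G$. Put $g=\lceil t/n\rceil\le qn$, and split the $qn$ vertices arbitrarily into $\ell=\lceil qn/g\rceil$ groups of size at most $g$. Give the vertices of group $k$ height $kn$. Add to group $k$ another $t$ isolated vertices of height $kn-1$, called *markers*.

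Since $\ell\le2qn/g$, we have $\ell t\le2qn^2$. Also $\ell\le qn$. So Lemma 14 applies with $N\le3qn^2$ and $N'\le qn^2$.

*Lower bounds.* A non-marker in group $k$ has $b_i=kn$ and $a_i\le kn-2$. It overlaps the $t$ markers of its group, so $I(P)\ge qtn$. Now let an independent set of $q\alpha(G)$ non-markers win all their undecided pairs. Each is reversed with its $t$ markers in the mirror image, so $D(P)\ge qt\alpha(G)$.

*Upper bound.* Let $\tau$ list the groups by decreasing $k$, with markers first within each group. All scores in group $k$ lie in $[(k-1)n+1,kn]$, so pairs from different groups are never discordant.

A non-marker outscores its markers only if it wins all its undecided pairs. In any completion, such non-markers form an independent set, so they cause at most $qt\alpha(G)$ discordant pairs. There are also at most $qn(g-1)/2\le qt/2$ pairs of non-markers within groups. Thus $R(\tau,P)\le\frac32qt\alpha(G)$, and Lemma 1 finishes the proof. □

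### Proof of Theorem 7

*Upper bound.* If $D=0$, no pair overlaps. Otherwise put $x=\min\{K,4D\}$ and $\Lambda=\log_2(32D/x)\ge3$. Lemma 3(a), applied to singletons, gives $w_i\le x$ for all $i$. By Lemma 4,
$$\sum_iw_i=\sum_{w=1}^xM_w\le30\sqrt{KD}\sum_{w=1}^x\sqrt{\frac{\Lambda+\log_2(x/w)}{w}}\le30\sqrt{KDx\Lambda}\int_0^1\sqrt{\frac{1+\log_2(1/v)}v}\,dv.$$
The last step uses that the summand decreases in $w$. The integral is finite, $x\le4\min\{D,K\}$, and $\Lambda\le6\log_2(2+D/K)$. So $\sum_iw_i=O(F_K(D))$. Since $\sqrt{KD}\le F_K(D)$, Lemma 5 gives $I(P)=O(F_K(D))$. Trivially, $I(P)\le K^2$.

*Lower bound for $3\le\rho<16K$.* Apply Lemma 6 to the complete graph on $n=\lfloor\sqrt{K/22}\rfloor$ vertices, with $q=1$ and $t=\min\{\lfloor\rho/3\rfloor,n^2\}$. Then $D(P)\le\rho$ and $I(P)\ge tn=\Omega(\rho\sqrt K)$.

*Lower bound for $16K\le\rho\le K^2$.* Put $L=\lfloor\frac14\log_2(\rho/K)\rfloor\ge1$ and $t=\lfloor K/20\rfloor$. Let $m$ be the largest multiple of $2^{L+1}$ not exceeding
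$$m_0=\tfrac1{20}\min\{\sqrt{\rho/L},\,K/L\}.$$
Since $2^L\le K^{1/4}$ and $m_0=\Omega(\sqrt{K/\log K})$, we have $m\ge m_0/2$ for large $K$.

The graph $H$ has $t$ isolated markers of height $0$, and $L$ layers of $m$ vertices of height $1$. Layer $j$ consists of $2^{L-j}$ disjoint cliques of size $\sigma_j=m2^{j-L}\ge4$. As $Lm+t\le K/10$, Lemma 14 applies. Every clique vertex overlaps every marker, so
$$I(P)\ge Lmt=\Omega\big(\min\{K\sqrt{\rho L},K^2\}\big)=\Omega\big(\min\{F_K(\rho),K^2\}\big).$$

Let $\tau$ list the markers first and then layers $1,\dots,L$. In a completion, a clique vertex scores $1$ minus its number of losses inside its clique. There are three kinds of discordant pair.

- *A marker and a clique vertex.* The vertex must have no loss in its clique, and each clique has at most one such vertex. This gives at most $2^Lt$ pairs.
- *Two vertices of the same layer.* There are at most $Lm^2/2$ such pairs.
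- *Vertices of layers $j<j'$.* The vertex of layer $j'$ must have fewer than $\sigma_j$ losses. Any $z$ vertices of a clique average $(z-1)/2$ losses among themselves, so each clique has at most $2\sigma_j$ such vertices. This gives at most $m\cdot2\sigma_jm/\sigma_{j'}=2m^22^{j-j'}$ pairs, and at most $2Lm^2$ after summing over $j<j'$.

Hence $R(\tau,P)\le2^Lt+\frac52Lm^2\le\frac\rho{20}+\frac\rho{160}$. Lemma 1 gives $D(P)\le\rho$. □

### Proofs of Remarks 8 and 9

For Remark 8, take the construction of Lemma 6 with $G$ complete, $q=1$ and $K=22n^2$, and reverse every decided pair. The diameter is unchanged, so $R(\mu,P)\le3t$. Each non-marker now has its lower endpoint one below the score of its markers, so sorting by lower endpoints places it beneath them. If the clique is completed transitively, $n-2$ non-markers win at least two undecided pairs and outscore their markers. This gives at least $(n-2)t$ discordant pairs.

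For Remark 9, fix $T$ and let $\pi$ extend $\prec_T$ with ties broken as in $\mu$. By the proof of Lemma 1, every pair ordered differently by $\mu$ and $\pi$ overlaps. Hence $|\mu_i-\pi_i|\le I_i$, and $r\le\max_iI_i$.

Conversely, any $T$ and $T^-$ have linear extensions $\pi,\pi'$ with $\max_k|\pi_k-\pi_k'|\le2r$. A reversed pair then satisfies $|\pi_i-\pi_j|\le4r$, so each option lies in at most $8r$ reversed pairs. If $r=0$, it follows that no pair overlaps. If $r\ge1$, the proof of Lemma 3(a) with $X=\{i\}$ gives $w_i\le16r$ for all $i$. Then (2) gives $I_i\le2(32r+1)\le66r$. □

### Proof of Theorem 10

If $D(P)<K^\beta$, Theorem 7 gives $I(P)=O(K^{f(\beta)}\sqrt{\log K})$. If $D(P)\ge K^\gamma$, then $I(P)\ge K^\gamma$. So for $\gamma>f(\beta)$ and large $K$, the overlap count separates the two cases.

For hardness, we use the following theorem (Håstad 1999; Zuckerman 2007): *for every $\eta>0$, it is NP-hard to distinguish $n$-vertex graphs with $\alpha(G)\le n^\eta$ from those with $\alpha(G)\ge n^{1-\eta}$.* Adding two vertices adjacent to all others preserves $\alpha(G)$ and ensures minimum degree two. It changes the thresholds only by constant factors.

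Let $\gamma<f(\beta)$, and choose a rational $\beta'\in(0,\beta)$ with $f(\beta')>\gamma$. Apply Lemma 6 with $K=22qn^2$ and the following parameters.

- If $\beta'\le1$, take $q=1$ and $t=\lceil n^{2\beta'}\rceil$. Then $n=\Theta(K^{1/2})$.
- If $\beta'>1$, take $q=\lceil n^{2(\beta'-1)/(2-\beta')}\rceil$ and $t=qn^2$. Then $n=\Theta(K^{1-\beta'/2})$ and $q=\Theta(K^{\beta'-1})$.

In both cases $K$ is polynomial in $n$, $qt=\Theta(K^{\beta'})$ and $qtn=\Theta(K^{f(\beta')})$. The two kinds of graph therefore give $D(P)=O(K^{\beta'+\eta})$ and $D(P)=\Omega(K^{f(\beta')-\eta})$, respectively. It suffices to take $\eta<\min\{\beta-\beta',f(\beta')-\gamma\}$.

Both arguments have polynomial slack. By Lemma 1, they also apply to $\min_\tau R(\tau,P)$. □

### Proof of Corollary 11

Let $E=\#\{(i,j):\tau_i<\tau_j,\ a_i<b_j\}$. Clearly $R(\tau,P)\le E$.

Fix a completion $T$. A pair counted by $E$ that does not overlap has $b_i\le a_j$ and $a_i<b_j$, so $m_i<m_j$. It is therefore discordant with $T$ or with $T^-$. By Theorem 7 and Lemma 1,
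$$E\le I(P)+2R(\tau,P)=O(\sqrt K)\,R(\tau,P).$$

Hardness follows from Theorem 10 with $\beta=1$, because $D(P)/2\le R(\mu,P)\le D(P)$. □

### Proof of Theorem 12

(a) Let $h^*$ be the first phase with $2\theta_{h^*}<\Delta$, so that $4^{h^*}\le16/\Delta^2$. We claim that the algorithm stops in any accurate phase $h\ge h^*$.

This is clear if $\theta_h\le\epsilon$. Otherwise $\epsilon<2\theta_h<\Delta$, and (1) gives $D(\hat P)\le D(P_{2\theta_h}(\mathbf Y))<\rho$. By Theorem 7, also $I(\hat P)<CF_K(\rho)$. So both versions stop.

Each phase uses fresh samples and is inaccurate with probability at most $1/100$. Phase $h^*+j$ is thus reached with probability at most $100^{-j}$. Phase $h$ costs $O(K^24^h\log(Kh/\delta))$ comparisons, and summing over the phases gives the bound.

(b) Choose completions $T_1,T_2$ of $P_\Delta(\mathbf Y)$ with at least $\rho$ reversed pairs. For $k=1,2$, define a draw-free instance $\mathbf Y_k$ as follows. Keep the entries with $|y_{i,j}-\frac12|>\Delta$. Set each other off-diagonal entry to $\frac12\pm2\min\{\Delta,\frac18\}$, with the sign given by $T_k$. All margins now exceed $\epsilon$, so the target order of $\mathbf Y_k$ is $\prec_{T_k}$.

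Each changed entry moves by at most $3\Delta$, to a value $y'\in[\frac14,\frac34]$. The Kullback–Leibler divergence of one comparison is therefore at most
$$\frac{(y-y')^2}{y'(1-y')}\le48\Delta^2.$$
Put $n_0=\lfloor1/(2400\Delta^2)\rfloor$. By the chain rule and Pinsker's inequality, the laws of the run truncated at $n_0$ comparisons under $\mathbf Y$ and $\mathbf Y_k$ have total variation distance at most $\sqrt{24\Delta^2n_0}\le\frac1{10}$.

Let $E_k$ be the event that the algorithm stops within $n_0$ comparisons and returns $\tau$ with $d_{\mathcal K}(\tau,\prec_{T_k})\ge\rho/2$. It has probability at most $\delta$ under $\mathbf Y_k$, and hence at most $\frac15$ under $\mathbf Y$. Every ranking has distance at least $\rho/2$ from one of the two orders. So under $\mathbf Y$, the algorithm stops within $n_0$ comparisons with probability at most $\frac25$. □

### Proof of Theorem 13

For a partial tournament $P$, let $\mathbf Y_P$ be the instance in which decided pairs are always won by their winner and undecided pairs are fair coin flips. Then $P_\theta(\mathbf Y_P)=P$ for all $0\le\theta<\frac12$.

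Fix $\gamma'\in(\gamma,f(\beta))$ and let $K$ be large. Call $P$ *narrow* if $D(P)<K^\beta$, and *wide* if $D(P)\ge K^{\gamma'}$.

If $P$ is narrow, then $\Delta(\mathbf Y_P,\lceil K^\beta\rceil)=\frac12$. By Theorem 12(a), Algorithm 1 with $S=D$ makes $O(K^2\log K)$ comparisons in expectation. It remains to show that, for infinitely many $K$, some narrow $P$ forces $\mathscr A$ to make at least $10^{-4}\epsilon^{-2}$ comparisons in expectation.

Suppose not. Given $P$, simulate $\mathscr A$ on $\mathbf Y_P$ for at most $1/(2400\epsilon^2)$ comparisons. This takes randomized polynomial time, because $\epsilon=K^{-c}$. For all large $K$, there are two cases.

- If $P$ is narrow, Markov's inequality shows that $\mathscr A$ stops within this budget with probability at least $0.76$.
- If $P$ is wide, then $D(P)\ge2\lceil K^\gamma\rceil$, so $\Delta(\mathbf Y_P,2\lceil K^\gamma\rceil)=\epsilon$. By Theorem 12(b), $\mathscr A$ stops within the budget with probability at most $0.4$.

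Repeating the simulation a constant number of times distinguishes narrow from wide with bounded error. By Theorem 10, this implies $\mathrm{NP}\subseteq\mathrm{BPP}$, a contradiction. □
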